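# THE LOWER EDGE OF THE q-SINGULAR VALUES OF RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m\times n$ matrix with i.i.d. real entries of mean zero and variance one, let $n/m\to y\in(0,1)$, and fix $0<q<2$. We prove that the $d$-th smallest $q$-singular value of $A$, divided by $m^{1/q}n^{1/2-1/q}$, converges in probability to an explicit constant when $d\to\infty$ and $d=o(n)$. This edge equals $1-\sqrt y$ if $\sqrt y\le q/(2-q)$, and is a multiple of $(1-y)^{1/q}$ otherwise. In contrast with the Bai–Yin law, the number of outliers is unbounded: for each fixed $d$, with probability tending to one, the $d$-th smallest value lies at least $c/d$ below the edge. For $0<q\le1$ we also find the order of every $q$-singular value.

*2020 Mathematics Subject Classification.* Primary 60B20; Secondary 46B09, 47B06.

*Key words and phrases.* Random matrices, $q$-singular values, Gelfand numbers, Bai–Yin law.

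## 1. Introduction

The lower end of the spectrum of a rectangular random matrix governs the stability of least squares problems and of random embeddings. In the Euclidean norm it is well understood. If $n/m\to y\in(0,1)$, the singular values of an $m\times n$ matrix with standardized i.i.d. entries, divided by $\sqrt m$, have a limiting distribution with support $[1-\sqrt y,1+\sqrt y]$ (cf. Marchenko and Pastur'1967, [10]). The smallest one converges to the left endpoint. This was shown for Gaussian entries in Silverstein'1985, [18], under a fourth moment in Bai and Yin'1993, [1], and under a second moment in Tikhomirov'2015, [23]. In particular, one has the following

**Theorem 1.1.** *Let $A$ be an $m\times n$ matrix whose entries are i.i.d. copies of a fixed random variable with mean $0$ and variance $1$. If $n/m\to y\in(0,1)$, then $s_n(A)/\sqrt m\to1-\sqrt y$ in probability.*

Thus the spectrum has a universal lower edge, and no singular value stays below it. We ask what becomes of these two facts when $\ell_2$ is replaced by $\ell_q$. Motivated by sparse recovery, Lai and Liu'2015, [7] considered the following quantities, which are the Gelfand numbers of $A:\ell_q^n\to\ell_q^m$.

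**Definition 1.1.** For $1\le k\le n$, the $k$-th $q$-singular value of $A$ is
$$s_k^{(q)}(A):=\inf_{\dim V\ge n-k+1}\ \sup_{x\in V\setminus\{0\}}\frac{\|Ax\|_q}{\|x\|_q},$$
where $V$ runs over subspaces of $\mathbb R^n$.

The paper [7] gives tail estimates for $k=1$ and $k=n$, with pre-Gaussian entries and $0<q\le1$. For $q\ge1$, the order of the largest value is known for a wide class of entries (cf. Latała and Strzelecka'2024, [8]). Estimates for the smallest value of a tall sub-Gaussian matrix, up to constant factors, follow from embedding theorems such as those in Litvak, Pajor, Rudelson, Tomczak-Jaegermann and Vershynin'2005, [9]. Intermediate values have been studied for $q=2$; see Szarek'1991, [21], Wei'2016, [24] and Polavarapu and Fernandez'2026, [14]. For $q\ne2$ the numbers $s_k^{(q)}$ do not come from a linear eigenvalue problem, and to our knowledge their lower edge has not been located, even for Gaussian matrices.

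Throughout, $\xi$ is a fixed real random variable with mean $0$ and variance $1$. No higher moment is assumed. The matrix $A$ has size $m\times n$ with $m\ge n$, its entries are i.i.d. copies of $\xi$, and $m,n\to\infty$ with $n/m\to y>0$. We write "w.h.p." for "with probability tending to one". Denote the normalized $d$-th smallest $q$-singular value by
$$\sigma_d(A):=\frac{s^{(q)}_{n-d+1}(A)}{m^{1/q}\,n^{1/2-1/q}},$$
and put
$$e_q(y):=\begin{cases}1-\sqrt y,&\text{if }\sqrt y\le \dfrac q{2-q},\\[2mm] \Big[\big(1-\tfrac q2\big)^{2-q}(1-q)^{q-1}(1-y)\Big]^{1/q},&\text{otherwise.}\end{cases}\tag{1.1}$$
Our main result is the following

**Theorem 1.2** (Lower edge of the $q$-singular values)**.** *Let $0<q<2$ and $0<y<1$. For every $\varepsilon>0$ there exist an integer $d_0$ and a number $\delta>0$, dependent only on $q,y,\varepsilon,\xi$, such that w.h.p.*
$$|\sigma_d(A)-e_q(y)|\le\varepsilon\qquad\text{for all }d_0\le d\le\delta n.$$
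*In particular, $\sigma_d(A)\to e_q(y)$ in probability whenever $d\to\infty$ and $d/n\to0$.*

The second case of (1.1) occurs only for $q<1$, where the edge has a phase transition. For example,
$$e_{1/2}(y)=1-\sqrt y\quad\text{for }y\le\tfrac19,\qquad e_{1/2}(y)=\tfrac{27}{32}(1-y)^2\quad\text{for }y\ge\tfrac19.$$
Before the transition, the edge is attained by random combinations of the lowest ordinary singular vectors. After it, one does better by nearly annihilating a fixed proportion of the rows of $A$.

For $q=2$ one may take $d_0=1$ by Theorem 1.1. Our second result shows that this fails for every $q<2$, even for Gaussian entries.

**Theorem 1.3** (Outliers below the edge)**.** *Let $0<q<2$ and $0<y<1$. There exists $c>0$, dependent only on $q$ and $y$, such that for every fixed $d\ge1$, w.h.p.*
$$\sigma_d(A)\le e_q(y)-c/d.$$

Hence, w.h.p., the number of values $\sigma_d(A)$ in $[0,e_q(y)-\varepsilon]$ is bounded independently of $n$, but is at least $\lfloor c/\varepsilon\rfloor$. Finally, we use Theorem 1.2 to describe the rest of the spectrum when $q\le1$. Let
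$$w_{k,n}:=\min\Big\{1,\frac{\ln(en/k)}k\Big\}^{1/q-1/2}.$$

**Theorem 1.4** (Order of the intermediate $q$-singular values)**.** *Let $0<q\le1$. There exist $c,C>0$, dependent only on $q$ and $\xi$, such that for all fixed $y\in(0,1]$ and $\delta\in(0,1)$, w.h.p.*
$$c\,(m-k)^{1/q}w_{k,n}\le s_k^{(q)}(A)\le C\,(m-k)^{1/q}w_{k,n}\qquad\text{for all }1\le k\le(1-\delta)n.\tag{1.2}$$
*If $y<1$, the same holds for all $1\le k\le n$, with constants that may also depend on $y$.*

For $y<1$ this gives the order $m^{1/q}n^{1/2-1/q}$ for $s_n^{(q)}(A)$. It corrects the scale $m^{1/q}$ stated in [7, Theorem 1.5], which is the scale of $\inf_x\|Ax\|_q/\|x\|_2$.

The main step behind (1.1) is a constraint on the rows of $A$. Project the rows onto a delocalized subspace of large fixed dimension $p$, and let $b_1\sqrt p,\dots,b_m\sqrt p$ be the lengths of the projections. We show that w.h.p., for all such subspaces at once,
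$$\sum_{i=1}^m(1-b_i)_+^2\le n+\varepsilon m.$$
Minimizing $\sum_i b_i^q$ under this constraint leads to the convex envelope of $v\mapsto(1-\sqrt v)^q$, which is $e_q^q$.

We do not determine the limit of $\sigma_d(A)$ for fixed $d$, or for $d$ proportional to $n$. The former is a ground state problem of perceptron type, and we expect a variational answer of the kind found for the spherical perceptron in [13]. The restriction on $q$ in Theorem 1.2 is needed: for $q>2$ and Gaussian entries, coordinate subspaces give $\sigma_d(A)\to0$ for every fixed $d$.

After the Preliminaries section, we prove the two halves of Theorem 1.2 in Sections 3 and 4, Theorem 1.3 in Section 5, and Theorem 1.4 in Section 6.

## 2. Preliminaries

Fix $0<q<2$. A *Gaussian matrix* has i.i.d. standard normal entries, and $G$ denotes one of size $m\times n$, independent of $A$. Let $\gamma_q:=\mathbb E|g|^q$ for a standard normal variable $g$. For a matrix $X$, we write $X_j$ for its $j$-th row, $\|X\|$ for its spectral norm and $\|X\|_F$ for its Frobenius norm. For random quantities, $o(\cdot)$ is meant in probability.

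For $x\in\mathbb R^N$ let $|x|_q:=N^{-1/q}\|x\|_q$, which is nondecreasing in $q$. Then
$$\sigma_d(A)=\inf_{\dim V=d}\ \sup_{x\in V\setminus\{0\}}\frac{|Ax|_q}{\sqrt n\,|x|_q}.\tag{2.1}$$

We use two elementary facts repeatedly. First, by comparison of volumes, a Euclidean ball of radius $R$ in $\mathbb R^N$ can be covered by at most
$$\Big(5+\frac{5R}{h\sqrt N}\Big)^N\tag{2.2}$$
coordinate cubes of side $h$. Second, for each $\eta>0$ there is a bounded Lipschitz function $\psi\ge0$ with
$$\big|\psi(t)-|t|^q\big|\le\eta(1+t^2)\qquad\text{for all }t\in\mathbb R.\tag{2.3}$$
Consequently, $x\mapsto|x|_q^q$ is uniformly continuous with respect to $|\cdot|_2$ on $|\cdot|_2$-bounded sets, with a modulus independent of the dimension.

We refer to [3] for Gaussian concentration, symmetrization, contraction and the Efron–Stein inequality.

**Lemma 2.1.** *The function $\phi:=e_q^q$ is continuous, nonincreasing and convex on $[0,1]$, and $\phi(v)\le(1-\sqrt v)^q$. If $q\le1$, then $\phi(v)\ge(1-v)/2$.*

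*Proof.* The case $q\ge1$ is immediate. Let $q<1$, $f(v)=(1-\sqrt v)^q$ and $t=\sqrt v$. The derivative $f'(v)=-\frac q2(1-t)^{q-1}/t$ is increasing for $t\le1/(2-q)$. The ratio
$$\frac{f(v)}{1-v}=\frac{(1-t)^{q-1}}{1+t}\ge\frac12$$
is minimal at $t=q/(2-q)$, where it equals $\kappa=(1-q/2)^{2-q}(1-q)^{q-1}$. So the line $\kappa(1-v)$ lies below $f$ and is tangent to it at this point. The function $\phi$ equals $f$ to the left of the point, where $f$ is convex, and equals the line to the right. □

For $0<y<1$ we fix the notation
$$y':=\min\Big\{y,\frac{q^2}{(2-q)^2}\Big\},\qquad\theta:=\frac{y-y'}{1-y'},\qquad r:=\lfloor\theta m\rfloor.$$
Here $r$ is the number of rows to be annihilated. We have $0\le\theta<y$, and
$$\frac{n-r}{m-r}\to y',\qquad\phi(y)=(1-\theta)(1-\sqrt{y'})^q.\tag{2.4}$$

Under a second moment alone, $\|A\|$ may be much larger than $\sqrt m$. We use the next lemma instead. Coverings by boxes and the $\ell_\infty\to\ell_2$ norm were used for this purpose in Rebrova and Tikhomirov'2018, [15].

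**Lemma 2.2.** *Let $B$ be an $m\times n$ matrix with i.i.d. copies of $\xi$ as entries, where $m<n$ is allowed. For a subspace $V\subseteq\mathbb R^n$, let $N_V:=\sup\{\|Bx\|_1:x\in V,\ \|x\|_2\le1\}$. Then, uniformly in $V$,*
$$\mathbb EN_V\le m+2\sqrt{m\dim V},\qquad\operatorname{Var}N_V=o\big((m+n)^2\big).\tag{2.5}$$
*If $n\le2m$ and $m=O(n)$, then w.h.p.*
$$|Bx|_1\le4\|x\|_2\quad\text{and}\quad|Bx|_2\le4\sqrt n\,\|x\|_\infty\qquad\text{for all }x\in\mathbb R^n.\tag{2.6}$$

*Proof.* We have $\mathbb E|\langle B_i,x\rangle|\le\|x\|_2$. Let $\epsilon_i$ be independent signs and $P_V$ the orthogonal projection onto $V$. Symmetrization and contraction give
$$\mathbb EN_V\le m+2\,\mathbb E\Big\|P_V\sum_i\epsilon_iB_i\Big\|_2\le m+2\sqrt{m\dim V}.$$
Deleting row $i$ lowers $N_V$ by at most $|\langle B_i,x^*\rangle|$, where $x^*$ is a maximizer. Hence $\operatorname{Var}N_V\le\mathbb E\|B\|^2$ by the Efron–Stein inequality. Split $\xi$ into a bounded centered part and a centered part of variance at most $\eta$. The standard norm bound for the first part and the Frobenius norm for the second give $\mathbb E\|B\|^2\le C_\eta(m+n)+2\eta mn$. This proves (2.5).

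Now apply Chebyshev's inequality to $B$ and to $B^T$. Since $\|B\|_{\infty\to2}=\|B^T\|_{2\to1}$, we obtain (2.6). □

The next lemma is a finite variance version of the universality theorem in Montanari and Saeed'2022, [11], which assumes sub-Gaussian rows. The idea of polynomial approximation in the proof is theirs.

**Lemma 2.3** (Comparison with Gaussian matrices)**.** *Given $d\in\mathbb N$ and $R,\varepsilon>0$, there exists $\delta>0$, dependent also on $\xi$, with the following property. Let $\mathcal S=\mathcal S_n$ be a nonempty deterministic set of $n\times d$ matrices $X$ with $\|X\|_F\le R$ and $\max_j\|X_j\|_2\le\delta$. Let $H=H_n:\mathbb R^{m\times d}\to[0,1]$ satisfy*
$$|H(Y)-H(Y')|\le\frac1m\sum_{i=1}^m\min\{1,\|Y_i-Y_i'\|_2\}.\tag{2.7}$$
*Then $\Psi(B):=\inf_{X\in\mathcal S}H(BX)$ satisfies $|\Psi(A)-\Psi(G)|\le\varepsilon$ w.h.p.*

*Proof.* Changing one row changes $\Psi$ by at most $1/m$. So $\Psi(A)$ and $\Psi(G)$ have variance at most $1/m$, and it suffices to compare their means.

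Fix $\eta>0$. Cover $\mathcal S$ by cubes of side $\eta/\sqrt n$ and choose one point of $\mathcal S$ in each cube that meets it. By (2.2), this gives a set $\mathcal N\subseteq\mathcal S$ with $|\mathcal N|\le e^{Cn}$, where $C=C(d,R,\eta)$. If $B$ satisfies (2.6) and $X,X'$ lie in one cube, then
$$|H(BX)-H(BX')|\le\|B(X-X')\|_F/\sqrt m\le4\eta\sqrt d.$$
Put $\beta=C/\eta$ and
$$\Phi(B):=-\frac1{\beta m}\ln\sum_{X\in\mathcal N}e^{-\beta mH(BX)}.$$
Then $\mathbb E|\Phi(B)-\Psi(B)|\le\eta+4\eta\sqrt d+o(1)$ for $B=A$ and $B=G$.

We replace the rows of $A$ by those of $G$ one at a time. Condition on all rows except the $i$-th, which we call $a$, and let $B^0$ be the matrix with this row set to zero. Then
$$\Phi(B)=\Phi(B^0)-\frac1{\beta m}\ln Q(a),\qquad Q(a):=\sum_{X\in\mathcal N}\pi_Xf_X(X^Ta),$$
where the probability weights $\pi_X$ are proportional to $e^{-\beta mH(B^0X)}$, and
$$f_X(v)=\exp\big(-\beta m\,[H(B^0X+e_iv^T)-H(B^0X)]\big).$$
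Neither $\pi_X$ nor $f_X$ depends on $a$. By (2.7), $f_X$ takes values in $[e^{-\beta},e^\beta]$ and is $\beta e^\beta$-Lipschitz. Choose a polynomial $P$ that is within $\beta\eta$ of the logarithm on this interval.

For each $k\le\deg P$, the power $Q(a)^k$ is a convex combination of products $\prod_{l\le k}f_{X^l}((X^l)^Ta)$. Such a product is a bounded Lipschitz function, with bounds dependent only on $\beta$ and $k$, of a sum $\sum_ja_jv_j\in\mathbb R^{kd}$ in which
$$\sum_j\|v_j\|_2^2\le kR^2,\qquad\max_j\|v_j\|_2\le\sqrt k\,\delta.$$
Compare the laws of this sum when the $a_j$ are copies of $\xi$ and when they are standard normal. Their bounded Lipschitz distance tends to $0$ as $\delta\to0$, uniformly in $n$ and $(v_j)$. Indeed, any sequence of such arrays with $\delta\to0$ has a subsequence along which $\sum_jv_jv_j^T$ converges, and Lindeberg's theorem then gives the same limit for both sums.

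So for small $\delta$, the replacement changes $\mathbb EP(Q(a))$ by at most $\beta\eta$, and hence changes $\mathbb E\Phi$ by at most $3\eta/m$. Summing over the rows gives
$$|\mathbb E\Psi(A)-\mathbb E\Psi(G)|\le(5+8\sqrt d)\eta+o(1).$$
It remains to take $\eta$ small. □

## 3. The lower tail probability of the q-singular values at the edge

In Sections 3–5 we assume $0<y<1$. The aim of this section is the following

**Theorem 3.1.** *For every $\varepsilon>0$ there exists a fixed integer $d$ such that $\sigma_d(A)\ge e_q(y)-\varepsilon$ w.h.p.*

Let $\mathcal O_{n,p}$ be the set of $n\times p$ matrices with orthonormal columns. For $Y\in\mathbb R^{m\times p}$ define
$$D(Y):=\frac1m\sum_{i=1}^m\Big(1-\frac{\|Y_i\|_2}{\sqrt p}\Big)_+^2.$$

### 3.1. The Gaussian matrix case.

We need the inequality of Gordon'1988, [6], in the form given in Thrampoulidis, Oymak and Hassibi'2014, [22, Theorem II.1(i)].

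**Theorem 3.2** (Gaussian min-max inequality)**.** *Let $S\subset\mathbb R^n$ and $S'\subset\mathbb R^m$ be compact, let $\chi$ be continuous on $S'$, and let $g\in\mathbb R^m$, $h\in\mathbb R^n$ be independent standard normal vectors. Then for all $t\in\mathbb R$,*
$$\mathbb P\Big(\min_{x\in S}\max_{v\in S'}\,[v^TGx+\chi(v)]<t\Big)\le2\,\mathbb P\Big(\min_{x\in S}\max_{v\in S'}\,[\|x\|_2\,g^Tv+\|v\|_2\,h^Tx+\chi(v)]\le t\Big).$$

It yields a bound which corresponds to the description of the limiting support in Silverstein and Choi'1995, [20].

**Lemma 3.1.** *Let $\varepsilon>0$. Uniformly over deterministic matrices $U=\operatorname{diag}(u_1,\dots,u_m)$ with $u_i\ge0$,*
$$\mathbb P\Big(\frac1m\lambda_{\min}(G^TUG)<\frac1m\sum_i\frac{u_i}{1+u_i}-y-\varepsilon\Big)\to0.$$

*Proof.* Let $S$ be the Euclidean unit sphere. Let $S'$ consist of the vectors $v$ with $\|v\|_2\le4\sqrt m$ that vanish wherever $u_i=0$, and put $\chi(v)=-\frac14\sum_{u_i>0}v_i^2/u_i$. Then $v^TGx+\chi(v)\le x^TG^TUGx$.

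If $\|g\|_2\le2\sqrt m$, the vector with coordinates $v_i=2u_ig_i/(1+u_i)$ belongs to $S'$. For every $x\in S$ it gives
$$g^Tv+\|v\|_2\,h^Tx+\chi(v)\ge g^Tv-\tfrac14\|v\|_2^2-\|h\|_2^2+\chi(v)=\sum_i\frac{u_i}{1+u_i}g_i^2-\|h\|_2^2.$$
The last variable has mean $\sum_i u_i/(1+u_i)-n$ and variance at most $4m$. Apply Theorem 3.2 and Chebyshev's inequality. □

We want to choose the weights $u_i$ after seeing $G$. This becomes possible when the least eigenvalue is replaced by the average of the $p$ least eigenvalues, whose concentration improves with $p$.

**Lemma 3.2** (Lengths of the projected rows)**.** *For every $\varepsilon>0$ there exists $p\ge4$ such that w.h.p.*
$$D(GX)\le y+4\varepsilon\qquad\text{for all }X\in\mathcal O_{n,p}.$$

*Proof.* For $b\ge0$,
$$(1-b)_+^2=\sup_{u\ge0}\Big(\frac u{1+u}-ub^2\Big).$$
By compactness of $[0,1]$, there is a finite set $\mathcal U\subset[0,\infty)$ containing $0$ and $1$ such that
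$$(1-b)_+^2\le\varepsilon+\max_{u\in\mathcal U}\Big(\frac u{1+u}-ub^2\Big)\qquad\text{for all }b\ge0.\tag{3.1}$$
Let $u_*=\max\mathcal U$. For a diagonal matrix $U$ with diagonal entries in $\mathcal U$, put
$$F_U(G):=\min_{X\in\mathcal O_{n,p}}\frac{\|U^{1/2}GX\|_F}{\sqrt{pm}},\qquad\alpha_U:=\frac1m\sum_i\frac{u_i}{1+u_i}-y-\varepsilon.$$
The function $F_U$ is $\sqrt{u_*/(pm)}$-Lipschitz in the Frobenius norm. Also $F_U^2\ge\lambda_{\min}(G^TUG)/m$. So for large $n$, Lemma 3.1 shows that the median of $F_U^2$ is at least $\alpha_U$ for every $U$.

If $F_U^2<\alpha_U-2\varepsilon$, then $2\varepsilon<\alpha_U\le1$ and $F_U<\sqrt{\alpha_U}-\varepsilon$. Gaussian concentration therefore gives
$$\mathbb P\big(F_U^2<\alpha_U-2\varepsilon\text{ for some }U\big)\le|\mathcal U|^m\exp\Big(-\frac{\varepsilon^2pm}{2u_*}\Big).$$
Choose $p$ so large that this tends to zero, and suppose the event does not occur. Given $X$, let $b_i=\|(GX)_i\|_2/\sqrt p$, and let $u_i$ attain the maximum in (3.1) for $b=b_i$. Then
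$$D(GX)\le\varepsilon+\frac1m\sum_i\frac{u_i}{1+u_i}-F_U^2\le y+4\varepsilon.\qquad\square$$

### 3.2. The general matrix case.

Lemma 2.3 applies only to matrices $X$ with short rows. Every subspace of large dimension contains the range of such a matrix.

**Lemma 3.3.** *Let $\delta>0$ and $d\ge\max\{p,3p^2/\delta^4\}$. Every $d$-dimensional subspace $V\subseteq\mathbb R^n$ contains the range of some $X\in\mathcal O_{n,p}$ with $\max_j\|X_j\|_2\le\delta$.*

*Proof.* Let $Q\in\mathcal O_{n,d}$ have range $V$, and put $X=QO$ with $O$ uniformly distributed on $\mathcal O_{d,p}$. Since $\|Q_j\|_2\le1$,
$$\mathbb EX_{jk}^4=\frac{3\|Q_j\|_2^4}{d(d+2)}\le\frac{3\|Q_j\|_2^2}{d^2}.$$
Thus $\mathbb E\sum_j\|X_j\|_2^4\le p\sum_{j,k}\mathbb EX_{jk}^4\le3p^2/d\le\delta^4$. □

*Proof of Theorem 3.1.* Fix $\eta>0$ with $y+5\eta<1$, and take $p$ from Lemma 3.2 with $\eta$ in place of $\varepsilon$. Since $p\ge4$, the function $H=1-D$ satisfies (2.7). By Lemma 2.3 there is $\delta>0$ such that w.h.p.
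$$D(AX)\le y+5\eta\qquad\text{for all }X\in\mathcal O_{n,p}\text{ with }\max_j\|X_j\|_2\le\delta.\tag{3.2}$$
Assume (3.2), and take $d$ as in Lemma 3.3. Given a $d$-dimensional subspace $V$, let $X$ be the matrix provided by that lemma, and put $b_i=\|(AX)_i\|_2/\sqrt p$.

Let $z\sim N(0,I_p/p)$. By Lemma 2.1 and Jensen's inequality,
$$\mathbb E_z|AXz|_q^q=\frac{\gamma_q}m\sum_ib_i^q\ge\frac{\gamma_q}m\sum_i\phi\big((1-b_i)_+^2\big)\ge\gamma_q\,\phi(y+5\eta).$$
On the other hand, $\sum_j\|X_j\|_2^2=p$ and $t\mapsto t^{q/2}$ is concave, so
$$\mathbb E_z\big(\sqrt n\,|Xz|_q\big)^q=\frac{\gamma_q}n\sum_j\Big(\frac{n\|X_j\|_2^2}p\Big)^{q/2}\le\gamma_q.$$
Hence the supremum over $V$ in (2.1) is at least $e_q(y+5\eta)$. Since $V$ is arbitrary and $e_q$ is continuous, the theorem follows by taking $\eta$ small. □

## 4. The upper tail probability of the q-singular values at the edge

We now construct subspaces of proportional dimension that match Theorem 3.1.

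**Theorem 4.1.** *For every $\varepsilon>0$ there exists $\delta>0$ such that $\sigma_{\lfloor\delta n\rfloor}(A)\le e_q(y)+\varepsilon$ w.h.p.*

Fix $\eta\in(0,1)$. Let $U$ be the diagonal $m\times m$ matrix whose first $r$ diagonal entries equal $1/\eta$ and whose other diagonal entries equal $1$. Put
$$M:=\frac1mA^TUA,\qquad\Lambda:=(1-\theta)(1-\sqrt{y'})^2.$$
By Silverstein and Bai'1995, [19, Theorem 1.1], which needs only finite variance, the empirical eigenvalue distribution of $M$ converges weakly, almost surely, to a deterministic probability measure $\mu$. This measure depends only on $y$ and the limiting distribution of the diagonal of $U$, and not on $\xi$.

**Lemma 4.1.** *We have $\mu([0,\Lambda+\eta])>0$.*

*Proof.* We may take $A=G$. Let $K$ be the kernel of the first $r$ rows. The other rows, restricted to $K$, form an $(m-r)\times(n-r)$ Gaussian matrix. By (2.4) and the Marchenko–Pastur law, there is $c>0$ such that w.h.p. $x^TMx\le(\Lambda+\eta)\|x\|_2^2$ on a subspace of $K$ of dimension at least $cn$. By the Courant–Fischer theorem, $M$ then has at least $cn$ eigenvalues in the closed interval $[0,\Lambda+\eta]$. □

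**Lemma 4.2.** *For every continuous function $f$ with compact support,*
$$\max_j\mathbb E\Big|f(M)_{jj}-\int f\,d\mu\Big|\to0.$$

*Proof.* It suffices to prove the claim with $\frac1n\operatorname{tr}f(M)$ in place of the integral. The functions $t\mapsto(t-\zeta)^{-1}$ with $\zeta\notin\mathbb R$ span a dense subspace of $C_0(\mathbb R)$, so we may take $f$ of this form.

Let $c_j$ be the columns of $U^{1/2}A/\sqrt m$. Put $\Sigma=\sum_lc_lc_l^T$ and $\Sigma^{(j)}=\Sigma-c_jc_j^T$. The Schur complement formula gives
$$\big((M-\zeta)^{-1}\big)_{jj}=-\frac1{\zeta+\zeta\,c_j^T(\Sigma^{(j)}-\zeta)^{-1}c_j}.\tag{4.1}$$
If $a\in\mathbb R^m$ has i.i.d. copies of $\xi$ as coordinates, then $\mathbb E|a^TQa-\operatorname{tr}Q|=o(m)$ uniformly over $\|Q\|\le1$. Indeed, the off-diagonal part has second moment at most $2m$, and the diagonal part is handled by truncating the integrable variable $\xi^2-1$. Moreover, the resolvents of $\Sigma^{(j)}$ and $\Sigma$ differ by a matrix of rank at most one and norm at most $2/|\operatorname{Im}\zeta|$.

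So the quadratic form in (4.1) is within $o(1)$ in $L^1$ of $\omega:=\frac1m\operatorname{tr}U(\Sigma-\zeta)^{-1}$. Both $\zeta+\zeta\omega$ and the denominator in (4.1) have modulus at least $|\operatorname{Im}\zeta|$, because $\operatorname{Im}\frac{\zeta}{\lambda-\zeta}$ is zero or has the sign of $\operatorname{Im}\zeta$ when $\lambda\ge0$. Hence all the diagonal entries, and therefore their average, are within $o(1)$ in $L^1$ of $-1/(\zeta+\zeta\omega)$. □

The third lemma is the usual argument for Dvoretzky's theorem (cf. Figiel, Lindenstrauss and Milman'1977, [4]).

**Lemma 4.3.** *Given $L,\eta>0$, there exists $\delta\in(0,1)$ with the following property. Let $T$ be a deterministic $N\times n$ matrix with $N\ge n$ and $\|T\|\le L$, and let $Z$ be an $n\times\lfloor\delta n\rfloor$ Gaussian matrix. Then w.h.p., uniformly in $T$,*
$$\sup_{\|z\|_2=1}\Big|\,|TZz|_q^q-\frac{\gamma_q}N\sum_i\|T_i\|_2^q\,\Big|\le\eta.$$

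*Proof.* The subtracted term is $\mathbb E|TZz|_q^q$. W.h.p. $\|Z\|\le3\sqrt n$, and then $|TZz|_2\le3L$ for all unit vectors $z$. By (2.3), it therefore suffices to show, for a fixed bounded Lipschitz function $\psi$, that $J(z):=\frac1N\sum_i\psi((TZz)_i)$ is uniformly within $\eta/2$ of its mean.

For a fixed unit vector $z$, Gaussian concentration gives $\mathbb P(|J(z)-\mathbb EJ(z)|>\eta/4)\le2e^{-cn}$ with $c=c(\psi,L,\eta)$. The mean does not depend on $z$, and $J$ is $3L\operatorname{Lip}(\psi)$-Lipschitz when $\|Z\|\le3\sqrt n$. A union bound over a net of the unit sphere of size $C^{\delta n}$, where $C=C(\psi,L,\eta)$, completes the proof for small $\delta$. □

*Proof of Theorem 4.1.* Choose a continuous $f:\mathbb R\to[0,1]$ that equals $1$ on $[0,\Lambda+\eta]$ and vanishes outside $[-1,\Lambda+2\eta]$. By Lemma 4.1, $\tau:=\int f^2d\mu>0$. Put
$$T:=\tau^{-1/2}f(M),\qquad S:=AT/\sqrt n.$$
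Then $\|T\|\le\tau^{-1/2}$ and $\|T_j\|_2^2=f^2(M)_{jj}/\tau$. Lemma 4.2 gives
$$\frac1n\operatorname{tr}T^2=1+o(1),\qquad\frac1n\sum_j\|T_j\|_2^q=1+o(1).\tag{4.2}$$
In the positive semidefinite order,
$$S^TS\preceq S^TUS=\frac mn\,TMT\preceq\frac mn(\Lambda+2\eta)\,T^2.$$
So $\|S\|$ is bounded by a constant. Taking traces gives
$$\frac1{\eta m}\sum_{i\le r}\|S_i\|_2^2+\frac1m\sum_{i>r}\|S_i\|_2^2\le\Lambda+2\eta+o(1).$$
By Hölder's inequality on each of the two blocks, w.h.p.
$$\frac1m\sum_i\|S_i\|_2^q\le\big(\eta^{q/2}+(1-\theta)^{1-q/2}\big)(\Lambda+3\eta)^{q/2}=:\phi_\eta.\tag{4.3}$$
By (2.4), $\phi_\eta\to\phi(y)$ as $\eta\to0$.

Condition on $A$ and apply Lemma 4.3 to $T$ and $S$, with the same independent matrix $Z$. By (4.2) and (4.3), w.h.p. every vector $x=TZz$ with $\|z\|_2=1$ satisfies
$$|x|_q^q\ge\gamma_q-2\eta,\qquad\big|Ax/\sqrt n\big|_q^q\le\gamma_q\phi_\eta+\eta.$$
For small $\eta$, the first inequality shows that the range of $TZ$ has dimension $\lfloor\delta n\rfloor$. Thus (2.1) gives
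$$\sigma_{\lfloor\delta n\rfloor}(A)^q\le\frac{\gamma_q\phi_\eta+\eta}{\gamma_q-2\eta},$$
and the right-hand side tends to $\phi(y)$ as $\eta\to0$. □

*Proof of Theorem 1.2.* Since $\sigma_d$ is nondecreasing in $d$, this follows from Theorems 3.1 and 4.1. □

## 5. The upper tail probability of the smallest q-singular values

We start with an $n\times d$ matrix whose range attains the edge, and perturb it so that its rows have more nearly equal lengths. A perturbation of size $\varepsilon$ increases the denominator in (2.1) by a relative amount of order $\varepsilon/\sqrt d$, while the numerator increases only by order $\varepsilon^2$.

### 5.1. The Gaussian matrix case.

In this section $z$ runs over the Euclidean unit sphere of $\mathbb R^d$.

**Lemma 5.1.** *There exists $c=c(q,y)>0$ such that for each fixed $d\ge3$ there are $\alpha,\beta>0$ with $\beta/\alpha\le(1-c/d)\phi(y)$ and the following property. For every $\eta>0$ there exists $L$ such that w.h.p. some $n\times d$ matrix $X$ satisfies*
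$$\max_j\|X_j\|_2\le L/\sqrt n,\qquad\min_z|\sqrt n\,Xz|_q^q\ge\alpha-\eta,\tag{5.1}$$
*and $\max_z|GXz|_q^q\le\beta+\eta$.*

*Proof.* Let $K$ be the kernel of the first $r$ rows of $G$, and let $G'$ consist of the other $m'=m-r$ rows. Let $V_0\subset K$ be spanned by the right singular vectors of $G'|_K$ that belong to its $d$ smallest singular values. Put $N=n-r-d$, so that $N/n\to\rho:=1-\theta/y\in(0,1]$.

By rotation invariance, the flag $V_0\subset K$ is uniformly distributed. On an enlarged probability space we can therefore choose mutually independent Gaussian matrices $Z$ and $\Gamma$, of sizes $n\times d$ and $n\times N$, with
$$\operatorname{range}Z=V_0,\qquad\operatorname{range}[Z,\Gamma]=K,$$
in such a way that $(Z,\Gamma)$ is conditionally independent of $G$ given the flag. For $0<\varepsilon<1$, define $n\times d$ matrices $F,W,Y$ by
$$F_j:=\frac{d+2-\|Z_j\|_2^2}{\sqrt{2d+4}}\,Z_j,\qquad W:=\frac{\Gamma\Gamma^TF}{\sqrt{nN}},\qquad Y:=Z+\varepsilon W.$$
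The range of $Y$ is a $d$-dimensional subspace of $K$. The first three moments of $\chi^2_d$ and the law of large numbers give
$$Z^TZ/n\to I,\qquad F^TF/n\to I,\qquad Z^TF/n\to0.\tag{5.2}$$

*Step 1: the rows of $Y$.* We use Gaussian conditioning, as in Bolthausen'2014, [2]. Let $J=\Gamma^TF$, and let $\Pi$ be the orthogonal projection onto the range of $F$. Given $Z$, the rows of $J$ are i.i.d. $N(0,F^TF)$, so $J^TJ/(nN)\to I$. Hence
$$\Pi W=\frac{F(F^TF)^{-1}J^TJ}{\sqrt{nN}}=F\big(\sqrt\rho\,I+o(1)\big).$$
Given $Z$, the matrix $(I-\Pi)\Gamma$ is independent of $J$. Enlarging the probability space again, we may write
$$(I-\Pi)W=(I-\Pi)Z'\big(J^TJ/(nN)\big)^{1/2}$$
with an $n\times d$ Gaussian matrix $Z'$ independent of $(Z,J)$. Since $\mathbb E\|\Pi Z'\|_F^2=d^2$, we obtain
$$\|W-\sqrt\rho\,F-Z'\|_F=o(\sqrt n).\tag{5.3}$$
Thus $\|Y-\widetilde Y\|_F=o(\sqrt n)$, where $\widetilde Y:=Z+\varepsilon\sqrt\rho\,F+\varepsilon Z'$. The rows of $\widetilde Y$ are i.i.d., rotation invariant and square integrable. By the law of large numbers and the continuity noted after (2.3), uniformly in $z$,
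$$|Yz|_q^q=\alpha+o(1),\qquad\alpha:=\mathbb E|\widetilde Y_{11}|^q.\tag{5.4}$$

*Step 2: the gain.* The variable $\zeta:=Z_{11}+\varepsilon\sqrt\rho\,F_{11}$ is a coordinate of a rotation invariant vector in dimension $d\ge3$. Its law is therefore a mixture of uniform laws on symmetric intervals, so $\mathbb E|\zeta+s|^q\ge\mathbb E|\zeta|^q$ for all real $s$. Conditioning on $Z'$ and then using polar coordinates gives
$$\alpha\ge\mathbb E|\zeta|^q=\gamma_q\,\mathbb E|1+t|^q,\qquad t:=\varepsilon\sqrt\rho\,\frac{d+2-R}{\sqrt{2d+4}}.$$
Here $R$ has the $\chi^2$ distribution with $d+q$ degrees of freedom, with mean $d+q$ and variance $2(d+q)$. Consequently,
$$\mathbb Et=\frac{\varepsilon\sqrt\rho\,(2-q)}{\sqrt{2d+4}},\qquad\mathbb Et^2\le\varepsilon^2.$$
For all real $s$ we have $|1+s|^q\ge1+qs-8s^2$. This follows from Taylor's formula when $|s|\le\frac12$, and otherwise the right-hand side is nonpositive. With $c_1:=q(2-q)\sqrt\rho/2$, we conclude that
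$$\alpha\ge\gamma_q\big(1+c_1\varepsilon/\sqrt d-8\varepsilon^2\big).\tag{5.5}$$

*Step 3: the loss.* Write $Yz=x_0+x_1$ with $x_0\in V_0$ and $x_1\in K\cap V_0^\perp$. By (5.2) and (5.3), $Z^TW/n\to0$ and $W^TW/n\to(1+\rho)I$. So, uniformly in $z$,
$$\|x_0\|_2^2=(1+o(1))n,\qquad\|x_1\|_2^2\le(2\varepsilon^2+o(1))n.$$
The vectors $G'x_0$ and $G'x_1$ are orthogonal by the choice of $V_0$. The Marchenko–Pastur law gives $\|G'|_{V_0}\|\le(1-\sqrt{y'}+o(1))\sqrt{m'}$, and w.h.p. $\|G'|_K\|\le2\sqrt{m'}$. Therefore
$$|G'Yz|_2^2/n\le(1-\sqrt{y'})^2+8\varepsilon^2+o(1).$$

Multiplying $G'$ on the left by an orthogonal matrix changes neither its law nor the flag. Hence the range of $G'Y$ is a uniformly distributed $d$-dimensional subspace of $\mathbb R^{m'}$. By the law of large numbers, $|v|_q^q=(\gamma_q+o(1))|v|_2^q$ uniformly on this subspace. The first $r$ coordinates of $GYz$ vanish, so
$$\max_z\big|GYz/\sqrt n\big|_q^q\le\beta+o(1),\qquad\beta:=\gamma_q(1-\theta)\big((1-\sqrt{y'})^2+8\varepsilon^2\big)^{q/2}.\tag{5.6}$$
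Let $C_1:=8(1-\sqrt{y'})^{-2}$ and choose $\varepsilon=c_1/\big(2(C_1+8)\sqrt d\big)$. By (2.4) and (5.5),
$$\frac\beta\alpha\le\phi(y)\,\frac{1+C_1\varepsilon^2}{1+c_1\varepsilon/\sqrt d-8\varepsilon^2}\le\Big(1-\frac cd\Big)\phi(y)$$
for some $c=c(q,y)>0$.

*Step 4: truncation.* Replace by zero every row of $\widetilde Y$ of length greater than $L$, and divide the result by $\sqrt n$ to obtain $X$. By Step 1 and the law of large numbers,
$$\|X-Y/\sqrt n\|_F^2=\mathbb E\big[\|\widetilde Y_1\|_2^2;\ \|\widetilde Y_1\|_2>L\big]+o(1).$$
The expectation tends to zero as $L\to\infty$, and w.h.p. $\|G\|\le3\sqrt m$. So for large $L$, the required bounds follow from (5.4), (5.6) and the continuity noted after (2.3). □

### 5.2. The general matrix case.

*Proof of Theorem 1.3.* By monotonicity we may assume $d\ge3$, after dividing the final constant by $3$. Take $\alpha,\beta$ from Lemma 5.1, fix $0<\eta<\alpha$, and take the corresponding $L$. Let $\mathcal S$ be the compact set of all matrices that satisfy (5.1). It is nonempty for large $n$.

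By (2.6), w.h.p. $|BXz|_2\le4L$ for all $X\in\mathcal S$, all $z$, and $B\in\{A,G\}$. By (2.3), there is a bounded Lipschitz function $\psi\ge0$ such that, on this event,
$$\Big|\,|BXz|_q^q-\frac1m\sum_i\psi\big((BXz)_i\big)\Big|\le\eta.$$
Let $H(Y):=\max_z\frac1m\sum_i\psi((Yz)_i)$. By Lemma 5.1, w.h.p. $\min_{\mathcal S}H(GX)\le\beta+2\eta$.

A fixed positive multiple of $H$ takes values in $[0,1]$ and satisfies (2.7). The matrices in $\mathcal S$ have Frobenius norm at most $L$, and their row lengths tend to zero uniformly. So Lemma 2.3 gives $\min_{\mathcal S}H(AX)\le\beta+3\eta$ w.h.p. A minimizer has rank $d$ by (5.1). Using its range in (2.1), we obtain
$$\sigma_d(A)^q\le\frac{\beta+4\eta}{\alpha-\eta}.$$
For small $\eta$ this is at most $(1-c/(2d))\,e_q(y)^q$. Taking $q$-th roots proves the theorem, with a new constant $c(q,y)$. □

## 6. The order of the intermediate q-singular values

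In this section $0<q\le1$. We use the following form of Foucart, Pajor, Rauhut and Ullrich'2010, [5, Theorem 1.1]. The case $q=1$ is due to Kashin, Garnaev and Gluskin.

**Theorem 6.1** (Gelfand widths)**.** *For $1\le k\le n$, the quantity*
$$\inf_{\dim V\ge n-k+1}\ \sup_{x\in V\setminus\{0\}}\frac{\|x\|_2}{\|x\|_q}$$
*lies between $c_qw_{k,n}$ and $C_qw_{k,n}$, where $c_q,C_q>0$ depend only on $q$.*

We also need a variant of the decomposition of the sphere in Rudelson and Vershynin'2008, [17]. Given $\nu\in(0,1)$, call a Euclidean unit vector in $\mathbb R^n$ *incompressible* if at least $\nu n$ of its coordinates have modulus at least $\nu/\sqrt n$, and *compressible* otherwise.

**Lemma 6.1.** *There exists $\nu=\nu(\xi)>0$ with the following property. Let $B$ be as in Lemma 2.2, with $n\le2m$ and $m=O(n)$.*

(a) *W.h.p., $|Bx|_q\ge c(q,\xi)>0$ for all compressible $x$.*

(b) *If $\limsup n/m\le y_0<1$, then w.h.p. $|Bx|_q\ge c\|x\|_2$ for all $x\in\mathbb R^n$, where $c=c(q,\xi,y_0)>0$.*

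*Proof.* (a) For a fixed unit vector $x$, symmetrization and Khintchine's inequality give $\mathbb E|\langle B_1,x\rangle|\ge\mathbb E|\xi|/(2\sqrt2)$. By the Paley–Zygmund inequality, $\mathbb P(|\langle B_1,x\rangle|\ge a)\ge a$ for some $a=a(\xi)>0$. So with probability at least $1-e^{-am/8}$, at least $am/2$ coordinates of $Bx$ have modulus at least $a$.

Let $s=\lceil\nu n\rceil$. Choosing $s$ positions that contain the large coordinates and applying (2.2) on them, we cover the compressible vectors by at most $\binom ns(5+5\nu^{-3/2})^s$ cubes of side $2\nu/\sqrt n$. For small $\nu$ this number is at most $e^{am/16}$. Select a compressible vector in each cube that contains one. W.h.p. the preceding estimate holds for all selected vectors.

If $x,x'$ lie in one cube, then $|B(x-x')|_2\le8\nu$ by (2.6). So $Bx$ and $Bx'$ differ by more than $a/2$ in at most $(16\nu/a)^2m$ coordinates, which is at most $am/4$ for small $\nu$. Hence $|Bx|_q^q\ge(a/4)(a/2)^q$ for every compressible $x$.

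(b) Let $\mathcal L(\zeta,t):=\sup_s\mathbb P(|\zeta-s|\le t)$. The inequality of Rogozin'1961, [16] states that, for independent $\zeta_j$ and $t\ge t_0>0$,
$$\mathcal L\Big(\sum_j\zeta_j,t\Big)\le\frac{Ct}{t_0}\Big(\sum_j\big(1-\mathcal L(\zeta_j,t_0)\big)\Big)^{-1/2}.$$
Choose $\lambda>0$ with $\mathcal L(\xi,\lambda)<1$, and take $t_0=\lambda\nu/\sqrt n$. For each fixed $t>0$ and large $n$, we get $\mathbb P(|\langle B_1,x\rangle|\le t)\le C(\xi)\,t$ for all incompressible $x$.

Let $\eta=(1-y_0)/4$ and $0<t<1$. Cover the incompressible vectors by at most $(10/t)^n$ cubes of side $t/\sqrt n$, and select an incompressible vector in each. Suppose that (2.6) holds and that, for some incompressible $x$, fewer than $\eta m$ coordinates of $Bx$ exceed $t$ in modulus. The vector $x'$ selected in the same cube satisfies $|B(x-x')|_2\le4t$. So at least $(1-2\eta)m$ coordinates of $Bx'$ have modulus at most $5t/\sqrt\eta$.

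The probability that some selected vector has this property is at most
$$(10/t)^n\,2^m\,(C't)^{(1-2\eta)m},\qquad C'=C'(\xi,y_0).$$
Since $n\le(1-3\eta)m$ for large $n$, this tends to zero for a small fixed $t$. Thus w.h.p. $|Bx|_q^q\ge\eta t^q$ for all incompressible $x$. Together with (a), this proves (b). □

*Proof of Theorem 1.4.* By (2.6), w.h.p. $\|Ax\|_q\le4m^{1/q}\|x\|_2$ for all $x$. Theorem 6.1 then gives
$$s_k^{(q)}(A)\le Cm^{1/q}w_{k,n}\qquad\text{for all }k.\tag{6.1}$$
If $y<1$, Lemma 6.1(b) and Theorem 6.1 give the reverse bound with a constant dependent on $y$. This proves the last assertion of the theorem.

We turn to (1.2), with constants dependent only on $q$ and $\xi$. If $A'$ consists of the first $n'\ge k$ columns of $A$, then intersecting subspaces with $\mathbb R^{n'}$ shows that
$$s_k^{(q)}(A)\ge s_k^{(q)}(A').\tag{6.2}$$
Take $n'=\lfloor n/2\rfloor$. Lemma 6.1(b) with $y_0=\frac12$ and Theorem 6.1 give the lower bound in (1.2) for $k\le n/4$. The upper bound for $k\le3n/4$ follows from (6.1).

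For $k\ge n/4$, the number $w_{k,n}$ is comparable to $n^{1/2-1/q}$. Let $k_j=\lfloor(1-2^{-j})n\rfloor$ for $2\le j\le j_0$, where $j_0\ge2$ is fixed with $2^{-j_0}<\delta$. For large $n$ we have $m\le4(m-k_2)$ and $m-k_j\le3(m-k_{j+1})$. By monotonicity in $k$, it remains to prove (1.2) at the finitely many indices $k=k_j$.

For the lower bound, use (6.2) with $n'=k+\lceil\sqrt n\rceil$. Then $n'/m\to v:=(1-2^{-j})y<1$. By Theorem 1.2 and Lemma 2.1, w.h.p.
$$s_k^{(q)}(A)\ge\big(e_q(v)-o(1)\big)m^{1/q}(n')^{1/2-1/q}\ge c\,(m-k)^{1/q}n^{1/2-1/q}.$$

For the upper bound, choose an $(n-k+1)$-dimensional subspace $V$ of the kernel of the first $k-1$ rows, measurably in those rows. By Lemma 6.1(a), w.h.p. all unit vectors of $V$ are incompressible. Hence
$$\|x\|_q\ge\nu^{1+1/q}n^{1/q-1/2}\|x\|_2\qquad\text{for all }x\in V.$$
The remaining $m_1=m-k+1$ rows are independent of $V$, and $m_1\ge\dim V\ge2^{-j}n$. By (2.5), w.h.p.
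$$\|Ax\|_q\le m_1^{1/q-1}\|Ax\|_1\le4m_1^{1/q}\|x\|_2\qquad\text{for all }x\in V.$$
Dividing the last two estimates gives $s_k^{(q)}(A)\le C(m-k)^{1/q}n^{1/2-1/q}$, as required. □
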